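# BETWEEN MINSUM AND MINMAX: SHARP GUARANTEES FOR GOAL PROGRAMMING WITH COMMON TARGETS

Claude

*Autonomous unpublished manuscript*

Carrizosa and Romero-Morales showed that the minsum and minmax problems are both instances of a goal program with one common target. We determine how well the criteria between these two are reproduced with $r$ common targets. The costs are assumed nonnegative and continuous on a compact set. The criterion may be any continuous homogeneous function that is monotone in the average costs of the worst-off fractions $t\in[\alpha,\beta]$ of the demand. For suitable targets and tolerances, every solution minimizing the largest excess deviation is then optimal for the criterion within the factor
$$\tfrac12\Big(1+\cosh\big(\tfrac1r\operatorname{arccosh}\sqrt{\beta/\alpha}\big)\Big).$$
For every $r$, $\alpha$ and $\beta$, this is the exact worst case over all instances and weights. If the deviations are instead added, with any number of targets and $n$ equal weights, the best factor for monotone symmetric norms is $(1+o(1))\ln n/\ln\ln n$. Two applications are given, to minimum-norm problems and to the linearization of concave costs.

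*Subject classifications:* Decision analysis: multiple criteria. Programming: goal programming, approximation. Facilities: location.

## 1. INTRODUCTION

Consider continuous cost functions $f_1,\dots,f_n$ on a nonempty compact set $S\subset\mathbb R^m$. Write $f=(f_1,\dots,f_n)$, and let $\omega_1,\dots,\omega_n$ be positive weights with sum one, the smallest being $\omega_{\min}$. We assume $f_j\ge0$. This can be arranged by subtracting a common constant, and all ratios below refer to the costs so normalized. The *minsum* problem minimizes $\sum_j\omega_jf_j(x)$, and the *minmax* problem minimizes $\max_jf_j(x)$.

The mean deviation of a cost vector $u\in\mathbb R^n_+$ above a target $z\ge0$ is
$$D(u,z)=\sum_{j=1}^n\omega_j\max(u_j-z,0).$$
Up to an additive constant, the goal program of Carrizosa and Romero-Morales (2001) is
$$\min_{x\in S}D(f(x),z).\tag*{$P(z)$}$$
Let $z_{\min\min}=\min_x\min_jf_j(x)$ and $z_{\min\max}=\min_x\max_jf_j(x)$. Their Proposition 2.1 states that $P(z)$ is the minsum problem for $z\le z_{\min\min}$, that $P(z_{\min\max})$ has the same solutions as the minmax problem, and that these solutions remain optimal for larger $z$. It gives no guarantee for compromise criteria such as the *cent-dian* (Halpern 1978), which is a convex combination of the average and the maximum.

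To describe such criteria, let $M_t(u)$ be the average cost borne by the worst-off fraction $t\in(0,1]$ of the demand:
$$M_t(u)=\frac1t\max\Big\{\sum_j\pi_ju_j:\ 0\le\pi_j\le\omega_j,\ \sum_j\pi_j=t\Big\}.\tag{1}$$
This is the objective of the conditional median of Ogryczak and Zawadzki (2002). Note that $M_1$ is the average and $M_{\omega_{\min}}$ is the maximum.

For $0<\alpha\le\beta\le1$, a *criterion of range* $[\alpha,\beta]$ is a continuous function $\Phi:\mathbb R^n_+\to\mathbb R_+$ such that $\Phi(cu)=c\Phi(u)$ for $c\ge0$, and
$$M_t(u)\le M_t(v)\ \text{ for all }t\in[\alpha,\beta]\quad\Longrightarrow\quad\Phi(u)\le\Phi(v).$$
Minsum and minmax have one-point ranges, and every cent-dian has range $[\omega_{\min},1]$. With equal weights, every monotone symmetric norm has range $[1/n,1]$, by the majorization theorem of Hardy et al. (1934).

Our main result, Proposition 2.3, extends the theorem of Carrizosa and Romero-Morales from two criteria to all of these, and from one target to $r$. With $\kappa=\beta/\alpha$, every criterion of range $[\alpha,\beta]$ is an instance of a goal program with $r$ common targets, up to the factor
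$$\rho_r(\kappa)=\frac12\Big(1+\cosh\frac{\operatorname{arccosh}\sqrt\kappa}{r}\Big).\tag{2}$$
In the worst case over instances and weights, no monotone way of aggregating $r$ deviations guarantees less. Like $z_{\min\max}$, the appropriate parameters depend on the instance, and the result asserts their existence.

Several related facts are known. The case $\kappa=1$, where the factor is one, follows from the threshold formula of Ogryczak and Tamir (2003) and Rockafellar and Uryasev (2002). Models with several common targets appear in Ogryczak et al. (2006). Chakrabarty and Swamy (2019) control symmetric norms within $1+\varepsilon$ by means of $O(\varepsilon^{-1}\log n)$ thresholds.

The work closest to our proof is that of Magnanti and Stratila (2012). They approximate a concave function on $[\alpha,\beta]$ within $1+\varepsilon$ by about $(\ln\kappa)/(4\varepsilon)$ tangents, prove a lower bound of order $(\ln\kappa)/\sqrt\varepsilon$, and ask for tighter bounds. Formula (2) rests on an exact answer to that question. For additive models, the closest result is the factor $4\lceil\log n\rceil+\varepsilon$ of Chen et al. (2025, Theorem 4.5) for minimum-norm combinatorial problems with an exact minsum algorithm. We lower it to $(1+o(1))\ln n/\ln\ln n$.

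The model with several targets and its exact guarantee are the subject of §2. In §3 we study the additive model. The two applications are in §4, and §5 concludes.

## 2. A PARAMETRIC PROBLEM WITH SEVERAL TARGETS

Suppose that we are given targets $z=(z_1,\dots,z_r)\in\mathbb R^r_+$, and that a mean deviation $h_i\ge0$ is tolerated above $z_i$. Minimizing the largest excess leads to
$$\min_{x\in S}\ \max_{i=1,\dots,r}\big(D(f(x),z_i)-h_i\big).\tag*{$P(z,h)$}$$
All parameters are measured in the units of the costs. For $r=1$ the tolerance is irrelevant, and we recover $P(z)$.

Targets are linked to the functions $M_t$ through
$$T(u,t)=\min_{z\ge0}\{tz+D(u,z)\},\qquad t\ge0.\tag{3}$$
Linear programming duality applied to (1) gives the threshold formula mentioned above, $T(u,t)=tM_t(u)$ for $0<t\le1$. The minimum in (3) is attained in $[0,\max_ju_j]$. The function $T(u,\cdot)$ is concave and nondecreasing and vanishes at $0$. If $u\ne0$, it is positive on $(0,\infty)$.

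We first need two facts about concave functions. In both, $r\ge1$ and $0<\alpha\le\beta$ are arbitrary, and
$$\kappa=\beta/\alpha,\qquad\theta=\frac{\operatorname{arccosh}\sqrt\kappa}{r},\qquad\rho=\rho_r(\kappa)=\frac{1+\cosh\theta}{2}=\cosh^2\frac\theta2 .$$
A *majorant* of $G:[0,\infty)\to[0,\infty)$ is a function $\ell(t)=at+b$ with $a,b\ge0$ and $\ell\ge G$ on $[0,\infty)$.

The next proof starts with a standard greedy sweep (see, e.g., Veldt et al. 2021). Its one-step estimate has the same form as Theorem 1 of Magnanti and Stratila (2012). The gain comes from adding the steps by a reverse triangle inequality of hyperbolic type.

**Lemma 2.1.** *Let $G:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, and positive on $(0,\infty)$. Then $G$ has majorants $\ell_1,\dots,\ell_r$ such that $\min_i\ell_i(t)\le\rho\,G(t)$ for all $t\in[\alpha,\beta]$.*

**Proof.** Set $t_0=\alpha$. Given $t_i$, let $t_{i+1}$ be the largest point of $[t_i,\beta]$ such that some majorant satisfies $\ell\le\rho G$ at both $t_i$ and $t_{i+1}$. This point exists because the majorants with $\ell(t_i)\le\rho G(t_i)$ form a compact set, which contains a supporting line at $t_i$. By concavity, the inequality $\ell\le\rho G$ then holds throughout $[t_i,t_{i+1}]$. It therefore suffices to prove that $t_r=\beta$.

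Suppose that $t_r<\beta$, so that $\theta>0$. By maximality and the continuity of $G$, for $i=0,\dots,r-1$,
$$\text{no majorant satisfies }\ell<\rho G\text{ at both }t_i\text{ and }t_{i+1}.\tag{4}$$
Write $G_i=G(t_i)$, and let $L_i(t)=a_it+b_i$ be a supporting line of $G$ at $t_i$. It is a majorant with $L_i(t_i)=G_i$. For $i<k$, define $\theta_{ik}\ge0$ by
$$\cosh^2\theta_{ik}=\frac{L_k(t_i)\,L_i(t_k)}{G_iG_k}.$$

We first show that $\theta_{i,i+1}\ge\theta$. Put $p=L_{i+1}(t_i)/G_i\ge1$ and $q=L_i(t_{i+1})/G_{i+1}\ge1$. If $p=q=1$, the line $L_i$ contradicts (4). Otherwise, consider the majorant
$$\ell=\frac{(p-1)L_i+(q-1)L_{i+1}}{p+q-2}.$$
At both $t_i$ and $t_{i+1}$, the ratio $\ell/G$ equals
$$1+\frac{(p-1)(q-1)}{p+q-2}\le1+\frac{(\sqrt{pq}-1)^2}{2(\sqrt{pq}-1)}=\frac{1+\sqrt{pq}}2,$$
where we used $p+q\ge2\sqrt{pq}$. By (4), $\sqrt{pq}\ge2\rho-1=\cosh\theta$, as claimed. In particular, the $t_i$ are strictly increasing.

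Next we show that
$$\theta_{ik}\ge\theta_{ij}+\theta_{jk}\qquad\text{for }i<j<k.\tag{5}$$
Let $\Delta_{ij}=a_ib_j-a_jb_i$. Expanding the products gives, for all $s$ and $t$,
$$L_j(s)L_i(t)-L_i(s)L_j(t)=(t-s)\Delta_{ij}.\tag{6}$$
The choice $(s,t)=(t_i,t_j)$ yields $(t_j-t_i)\Delta_{ij}=G_iG_j\sinh^2\theta_{ij}$. Hence $\Delta_{ij}\ge0$ whenever $i<j$. Two further instances of (6) are
$$G_jL_k(t_i)=L_j(t_i)L_k(t_j)+(t_j-t_i)\Delta_{jk},$$
$$G_jL_i(t_k)=L_i(t_j)L_j(t_k)+(t_k-t_j)\Delta_{ij}.$$
All terms are nonnegative. Multiply these two equations, take square roots, and apply the Cauchy–Schwarz inequality
$$\sqrt{(A_1+A_2)(B_1+B_2)}\ge\sqrt{A_1B_1}+\sqrt{A_2B_2}.$$
After division by $G_j\sqrt{G_iG_k}$, the result is
$$\cosh\theta_{ik}\ge\cosh\theta_{ij}\cosh\theta_{jk}+\sinh\theta_{ij}\sinh\theta_{jk},$$
which is (5).

It follows that $\theta_{0r}\ge r\theta$. Since $L_0$ and $L_r$ have nonnegative coefficients,
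$$\kappa=\cosh^2(r\theta)\le\cosh^2\theta_{0r}=\frac{L_0(t_r)}{L_0(t_0)}\cdot\frac{L_r(t_0)}{L_r(t_r)}\le\frac{t_r}{t_0}<\kappa,$$
a contradiction. □

The second lemma provides the extremal function.

**Lemma 2.2.** *Let $\alpha<\beta$. There are a concave nondecreasing function $G$ on $[0,\infty)$, zero at $0$ and positive elsewhere, and points*
$$\alpha=t_0<s_0<t_1<\dots<s_{r-1}<t_r=\beta,\qquad s_0\ge\rho\alpha,$$
*such that every affine function $\ell$ satisfies*
$$\frac{\ell(t_i)}{G(t_i)}+\frac{\ell(t_{i+1})}{G(t_{i+1})}=2\rho\,\frac{\ell(s_i)}{G(s_i)},\qquad i=0,\dots,r-1.\tag{7}$$

**Proof.** For $\xi\in[0,r]$, let
$$\tau(\xi)=\sqrt{\alpha\beta}\ \frac{\cosh(\xi\theta)}{\cosh((r-\xi)\theta)}.$$
This function increases strictly from $\alpha$ to $\beta$. Put $t_i=\tau(i)$ and $s_i=\tau(i+\frac12)$. The inequality $\cosh(r\theta)\ge\cosh((r-\frac12)\theta)\cosh(\theta/2)$ gives $s_0\ge\alpha\cosh^2(\theta/2)=\rho\alpha$.

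Define $G=\min_{k=0,\dots,r}L_k$, where
$$L_k(t)=\frac{\sinh((r-k)\theta)\,t/\sqrt{\alpha\beta}+\sinh(k\theta)}{\sinh(r\theta)}.$$
Then $G$ is concave and nondecreasing, $G(0)=0$, and $G(t)>0$ for $t>0$. The addition formulas give
$$L_k(\tau(\xi))=\frac{\cosh((\xi-k)\theta)}{\cosh((r-\xi)\theta)},$$
and therefore
$$G(t_i)=\frac1{\cosh((r-i)\theta)},\qquad G(s_i)=\frac{\cosh(\theta/2)}{\cosh((r-i-\frac12)\theta)}.$$

For affine $\ell$, the function $H(\xi)=\ell(\tau(\xi))\cosh((r-\xi)\theta)$ is a linear combination of $\cosh(\xi\theta)$ and $\cosh((r-\xi)\theta)$. Thus
$$H(i)+H(i+1)=2\cosh(\theta/2)\,H(i+\tfrac12).$$
Since $H(i)=\ell(t_i)/G(t_i)$ and $H(i+\frac12)=\cosh(\theta/2)\,\ell(s_i)/G(s_i)$, this is (7). □

We can now prove the main result.

**Proposition 2.3.** *Let $r\ge1$, $0<\alpha\le\beta\le1$ and $\rho=\rho_r(\beta/\alpha)$.*

1. *For every $y\in S$ there are $z,h\in\mathbb R^r_+$ such that every optimal solution $x$ of $P(z,h)$ satisfies*
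$$M_t(f(x))\le\rho\,M_t(f(y))\qquad\text{for all }t\in[\alpha,\beta].$$
2. *For every criterion $\Phi$ of range $[\alpha,\beta]$ there are $z,h\in\mathbb R^r_+$ such that every optimal solution $x$ of $P(z,h)$ satisfies $\Phi(f(x))\le\rho\min_S\Phi\circ f$.*
3. *If $\alpha<\beta$, there are an instance, with $S$ finite and suitable weights, and a convex criterion $\Phi$ of range $[\alpha,\beta]$ with the following property. For all $z\in\mathbb R^r_+$ and all nondecreasing $g:\mathbb R^r\to\mathbb R$, the problem*
$$\min_{x\in S}\ g\big(D(f(x),z_1),\dots,D(f(x),z_r)\big)\tag{8}$$
*has an optimal solution $x$ with $\Phi(f(x))\ge\rho\min_S\Phi\circ f$, and the latter minimum is positive.*
4. *If moreover $n\alpha$ and $n\beta$ are integers, part 3 holds with $n$ equal weights, provided that $\rho$ is replaced by $\rho-2/(n\alpha)$.*

**Proof.** Let $v=f(y)$. If $v=0$, part 1 holds with $z=h=0$. Otherwise, apply Lemma 2.1 to $T(v,\cdot)$, and write the resulting majorants as $\ell_i(t)=z_it+h_i$.

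Fix $i$, and let $J=\{j:v_j>z_i\}$ and $t=\sum_{j\in J}\omega_j$. By (1),
$$z_it+h_i\ge T(v,t)\ge\sum_{j\in J}\omega_jv_j,$$
that is, $D(v,z_i)\le h_i$. The optimal value of $P(z,h)$ is therefore at most zero, so every optimal $x$ has $D(f(x),z_i)\le h_i$ for all $i$. By (3), for every $t\in[\alpha,\beta]$,
$$T(f(x),t)\le\min_i(z_it+h_i)\le\rho\,T(v,t).$$
This proves part 1. Part 2 follows by taking for $y$ a minimizer of $\Phi\circ f$.

We prove parts 3 and 4 together, using $G$, $t_i$ and $s_i$ from Lemma 2.2. Choose a grid $0=\gamma_0<\gamma_1<\dots<\gamma_n=1$ and a number $\eta$ as follows.

- For part 3, the grid consists of $0$, $1$ and all the $t_i$ and $s_i$, and $\eta=0$.
- For part 4, $\gamma_j=j/n$ and $\eta=1/(n\alpha\rho)$.

Let $\hat t$ denote the smallest grid point that is at least $t$. The points $\alpha$ and $\beta$ lie on the grid, and $s_0\ge\rho\alpha$. Hence, whenever $t$ is one of the $t_i$ or $s_i$, we have $\hat t\in[\alpha,\beta]$ and $t\le\hat t\le(1+\eta)t$. Put
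$$\rho'=\frac{\rho}{(1+\eta)^2}\ge\rho(1-2\eta).$$
It suffices to establish the property in part 3 with the factor $\rho'$.

Define
$$\omega_j=\gamma_j-\gamma_{j-1},\qquad v_j=\frac{G(\gamma_j)-G(\gamma_{j-1})}{\omega_j}.$$
The $v_j$ are nonnegative and nonincreasing, so $T(v,\cdot)=G$ at every grid point. For $i=0,\dots,r$, let the vector $u^i$ have $j$th coordinate $\rho'G(\hat t_i)/\hat t_i$ if $\gamma_j\le\hat t_i$, and $0$ otherwise. Take $S=\{v,u^0,\dots,u^r\}$, let $f$ be the identity, and set
$$\Phi(u)=\max_{i=0,\dots,r}\frac{T(u,\hat t_i)}{G(\hat t_i)}.$$
This is a convex criterion of range $[\alpha,\beta]$, with $\Phi(v)=1$ and $\Phi(u^i)\ge\rho'>0$.

For a target $\zeta\ge0$, let $\ell(t)=\zeta t+D(v,\zeta)$. By (3), $\ell\ge G$ on the grid. Since $\ell$ has nonnegative coefficients and $G$ is concave and nondecreasing with $G(0)=0$,
$$\frac{\ell(s_i)}{G(s_i)}\ge\frac{1}{1+\eta}\,\frac{\ell(\hat s_i)}{G(\hat s_i)}\ge\frac1{1+\eta},\qquad\frac{\ell(\hat t_i)}{G(\hat t_i)}\ge\frac1{1+\eta}\,\frac{\ell(t_i)}{G(t_i)}.$$
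Identity (7) now gives
$$\frac{\ell(\hat t_i)}{G(\hat t_i)}+\frac{\ell(\hat t_{i+1})}{G(\hat t_{i+1})}\ge2\rho'.$$
So $\ell(\hat t_i)<\rho'G(\hat t_i)$ cannot hold for two consecutive indices. The set $\{t:\ell(t)<\rho'G(t)\}$ is an interval by concavity, so this inequality holds for at most one index.

There are $r$ targets and $r+1$ indices. Thus some index $i$ satisfies $z_k\hat t_i+D(v,z_k)\ge\rho'G(\hat t_i)$ for all $k=1,\dots,r$, and for this index
$$D(u^i,z_k)=\max\big(\rho'G(\hat t_i)-z_k\hat t_i,\,0\big)\le D(v,z_k),\qquad k=1,\dots,r.\tag{9}$$
Hence $u^i$ is at least as good as $v$ in (8). It follows that one of $u^0,\dots,u^r$ is optimal for (8), which completes the proof. □

The lower bound does not depend on ties. If the $u^i$ are multiplied by $1-\varepsilon$, then (9) becomes strict whenever its right side is positive.

For $\alpha=\beta$ we have $\rho=1$. The choices $r=1$ with $\alpha=\beta=1$ and with $\alpha=\beta=\omega_{\min}$ say that $P(z)$ solves the minsum and the minmax problem for suitable targets. These are the two cases treated by Carrizosa and Romero-Morales.

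At the other extreme, take $n=10^4$ equal weights and the full range $[1/n,1]$. With $1$, $2$, $3$, $4$ and $8$ targets, the factor is about $50.5$, $4.05$, $2.00$, $1.51$ and $1.11$, respectively.

For the original model we obtain the following.

**Corollary 2.4.** *For every criterion $\Phi$ of range $[\alpha,\beta]$ there is $z\in[z_{\min\min},z_{\min\max}]$ such that every optimal solution $x$ of $P(z)$ satisfies*
$$\Phi(f(x))\le\frac{1+\sqrt{\beta/\alpha}}{2}\,\min_S\Phi\circ f .$$

**Proof.** Apply part 2 of Proposition 2.3 with $r=1$. If the target lies outside $[z_{\min\min},z_{\min\max}]$, replace it by the nearer endpoint. By the result of Carrizosa and Romero-Morales quoted in §1, this creates no new optimal solutions. □

Those authors showed by an example that $P(z)$ can miss a cent-dian solution. Corollary 2.4 bounds the resulting loss, and the bound is approached even by linear problems.

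**Example 2.5.** Let $n=k^2$ with $k\ge2$, take equal weights, and fix $0<\varepsilon<1$. Let $a=(k,0,\dots,0)$ and $b=(1,\dots,1)$, and let $v$ consist of $k$ ones followed by zeros. Let $S$ be the convex hull of $v$, $(1-\varepsilon)a$ and $(1-\varepsilon)b$, and let $f$ be the identity. Then $z_{\min\min}=0$ and $z_{\min\max}=1-\varepsilon$.

The criterion $\Phi=M_{1/n}+kM_1$ is a multiple of a cent-dian objective. It is linear on $S$, with $\Phi(v)=2$ and $\Phi(a)=\Phi(b)=k+1$.

Fix $z\in[0,1-\varepsilon]$. If $x\in S$ has coefficient $\nu$ on $v$, its first $k$ coordinates add up to $k(1-\varepsilon+\varepsilon\nu)$. Hence
$$D(x,z)\ge\frac{1-\varepsilon+\varepsilon\nu-z}{k}.$$
The feasible point $zb+(1-\varepsilon-z)a$ has deviation $(1-\varepsilon-z)/k$, so every optimal solution of $P(z)$ has $\nu=0$. Its cent-dian value is therefore at least $(1-\varepsilon)(1+\sqrt n)/2$ times the optimum. □

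## 3. ADDING THE DEVIATIONS

In weighted Goal Programming the deviations are added, with multipliers $\mu_i>0$:
$$\min_{x\in S}\ \sum_{i=1}^r\mu_iD(f(x),z_i).\tag*{$W(z,\mu)$}$$
This is a minsum problem with costs $\varphi(f_j(x))$, where $\varphi(s)=\sum_i\mu_i\max(s-z_i,0)$. Algorithms for the minsum problem therefore often apply to it directly. We now determine the accuracy that is lost in exchange. Let
$$\sigma_r(\kappa)=\max\big(r,\ \sqrt r\,\kappa^{1/(2r)}\big).$$

**Lemma 3.1.** *Let $v\in\mathbb R^n_+\setminus\{0\}$, $0<\alpha\le\beta\le1$ and $\sigma=\sigma_r(\beta/\alpha)$. There are targets $\max_jv_j\ge z_1\ge\dots\ge z_r\ge0$ such that*
$$\min_i\big(tz_i+rD(v,z_i)\big)\le\sigma\,T(v,t)\qquad\text{for all }t\in[\alpha,\beta].$$

**Proof.** Put $q=\sigma^2/r$, so that $q\ge r$ and $q^r\ge\beta/\alpha$. Let $s_i=\alpha q^{i-1}\sigma/r$, and let $z_i\in[0,\max_jv_j]$ attain the minimum in (3) for $T(v,s_i)$. Adding the optimality inequalities for $z_i$ and $z_{i+1}$ gives $(s_{i+1}-s_i)(z_{i+1}-z_i)\le0$. The targets are therefore nonincreasing.

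The intervals $[\alpha q^{i-1},\alpha q^i]=[rs_i/\sigma,\ \sigma s_i]$ cover $[\alpha,\beta]$. For $rs_i/\sigma\le t\le s_i$, concavity gives
$$tz_i+rD(v,z_i)\le rT(v,s_i)\le\frac{rs_i}{t}\,T(v,t)\le\sigma T(v,t).$$
For $s_i\le t\le\sigma s_i$, the inequality $r\le\sigma$ gives
$$tz_i+rD(v,z_i)\le\sigma T(v,s_i)\le\sigma T(v,t).\qquad\square$$

The next proof divides each deviation by its value at a reference solution. The same device underlies Theorem 4.5 of Chen et al. (2025).

**Proposition 3.2.** *For every $r\ge1$, every $\varepsilon>0$ and every criterion $\Phi$ of range $[\alpha,\beta]$, there are $r$ targets and multipliers such that every optimal solution $x$ of $W(z,\mu)$ satisfies*
$$\Phi(f(x))\le\big(\sigma_r(\beta/\alpha)+\varepsilon\big)\min_S\Phi\circ f.$$

**Proof.** Let $y$ minimize $\Phi\circ f$, and put $v=f(y)$. If $v=0$, take $z=0$. Otherwise, take the targets of Lemma 3.1, and set
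$$h_i=D(v,z_i)+\varepsilon T(v,\alpha)/r,\qquad\mu_i=1/h_i.$$
The objective value of $y$ is at most $r$, so every optimal $x$ has $D(f(x),z_i)\le rh_i$ for all $i$. By (3), for $t\in[\alpha,\beta]$,
$$T(f(x),t)\le\min_i(tz_i+rh_i)\le\big(\sigma_r(\beta/\alpha)+\varepsilon\big)T(v,t).\qquad\square$$

By part 3 of Proposition 2.3, the order $\kappa^{1/(2r)}$ is best possible for fixed $r$. Unlike $\rho_r$, however, the additive factor does not tend to one as $r$ grows. Let $r(n)$ be the least positive integer $r$ with $r^r\ge n$. Then
$$\sigma_{r(n)}(n)=r(n)=(1+o(1))\frac{\ln n}{\ln\ln n}.$$

**Proposition 3.3.** *Assume equal weights.*

1. *For every monotone symmetric norm and every $\varepsilon>0$, there are $r(n)$ targets and multipliers such that every optimal solution of $W(z,\mu)$ minimizes the norm of $f(x)$ within the factor $r(n)+\varepsilon$.*
2. *For every large $n$ there are a finite instance and a monotone symmetric norm $\Phi$ such that, for every function $\varphi:\mathbb R_+\to\mathbb R$, some minimizer $x$ of $\sum_j\varphi(f_j(x))$ satisfies*
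$$\Phi(f(x))\ge(1-o(1))\frac{\ln n}{\ln\ln n}\,\min_S\Phi\circ f>0.$$

**Proof.** Part 1 is Proposition 3.2 for the range $[1/n,1]$.

For part 2, put
$$E=\lceil\ln\ln n\rceil,\qquad L=\Big\lfloor\frac{\ln n}{\ln\ln n+2\ln E}\Big\rfloor,\qquad B=LE^2,\qquad c_i=(LE)^{-i}.$$
Since $L\le\ln n$, we have $LB^{L-1}\le B^L\le n$. Let $v$ have $B^i$ coordinates equal to $c_i$ for each $i=0,\dots,L-1$, and zeros elsewhere. For each such $i$, let $u^i$ have $LB^i$ coordinates equal to $c_i$, and zeros elsewhere. Take $S=\{v,u^0,\dots,u^{L-1}\}$, and let $f$ be the identity.

For every $\varphi$,
$$\sum_j\varphi(v_j)=\frac1L\sum_{i=0}^{L-1}\sum_j\varphi(u^i_j).$$
Consequently, some $u^i$ is a minimizer.

Let $\mathrm{Top}_k(u)$ be the sum of the $k$ largest absolute coordinates of $u$. Define $\Phi(u)=\max_k\mathrm{Top}_k(u)/\mathrm{Top}_k(v)$, so that $\Phi(v)=1$. For $k=LB^i$ we have $\mathrm{Top}_k(u^i)=LE^i$, whereas
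$$\mathrm{Top}_k(v)\le\sum_{l=0}^iE^l+LB^ic_{i+1}\le E^i\Big(\frac E{E-1}+\frac1E\Big)\le E^i\,\frac{E+1}{E-1}.$$
Hence $\Phi(u^i)\ge L(E-1)/(E+1)=(1-o(1))\ln n/\ln\ln n$. □

## 4. APPLICATIONS

### 4.1. Minimum-Norm Problems with a Minsum Algorithm

In many discrete models, $W(z,\mu)$ is the usual minsum problem with new data. If $f_j(x)$ is the distance from customer $j$ to the nearest of $p$ open plants, it is a $p$-median problem with the distances $d_{ij}$ replaced by $\varphi(d_{ij})$. This extends Lemma 4.1 of Carrizosa and Romero-Morales (2001). If $S\subset\{0,1\}^n$ and $f_j(x)=c_jx_j$ with $c_j\ge0$, it is the linear problem with costs $\varphi(c_j)$.

In such models the parameters can be found by enumeration, in the manner of Chakrabarty and Swamy (2019).

**Proposition 4.1.** *Assume equal weights, and suppose that all the $f_j$ take values in a known finite set $V$. By solving $|V|\,n^{o(1)}$ problems $W(z,\mu)$ exactly, one obtains a list of feasible points with the following property. For every monotone symmetric norm, some member of the list minimizes the norm of $f(x)$ within the factor $(1+o(1))\ln n/\ln\ln n$.*

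**Proof.** Let $n$ be large, $r=r(n)$ and $\varepsilon=1/\lceil\ln\ln n\rceil$. Let $K$ be the least integer with $(1+\varepsilon)^K\ge n^2$. For each positive $U\in V$, put
$$\Gamma_U=\{U(1+\varepsilon)^{-k}:k=0,\dots,K\}.$$
Solve $W(\hat z,\mu)$, with $\mu_i=1/h_i$, for all sequences $\hat z_1\ge\dots\ge\hat z_r$ and $h_1\le\dots\le h_r$ in $\Gamma_U$. Solve also the minsum problem.

Since $K/r=O((\ln\ln n)^2)$, the number of problems for each $U$ is
$$\binom{K+r}{r}^2\le\Big(\frac{e(K+r)}r\Big)^{2r}=\exp\big(O(r\ln\ln\ln n)\big)=n^{o(1)}.$$

Fix $y\in S$ and put $v=f(y)$. If $v=0$, the minsum solution also has zero costs. Otherwise, let $U=\max_jv_j$, and take the targets $z_i$ of Lemma 3.1 for the range $[1/n,1]$. Round $z_i$ and $D(v,z_i)$ up to the nearest elements $\hat z_i$ and $h_i$ of $\Gamma_U$. These sequences are among those enumerated, and
$$\hat z_i\le(1+\varepsilon)z_i+U/n^2,\qquad D(v,\hat z_i)\le h_i\le(1+\varepsilon)D(v,z_i)+U/n^2.$$
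As in the proof of Proposition 3.2, the corresponding solution $x$ has $D(f(x),\hat z_i)\le rh_i$ for all $i$. For $t\in[1/n,1]$ we have $T(v,t)\ge U/n$, and therefore
$$T(f(x),t)\le\min_i(t\hat z_i+rh_i)\le\Big((1+\varepsilon)r+\frac{r+1}n\Big)T(v,t).$$
Taking for $y$ a minimizer of the norm proves the result. □

For 0–1 problems we have $|V|\le n+1$, so $n^{1+o(1)}$ calls to an exact minsum algorithm suffice. This covers, for instance, $s$–$t$ cuts and perfect matchings in general graphs. For such problems, the general reduction of Chen et al. (2025) gives the factor $4\lceil\log n\rceil+\varepsilon$.

### 4.2. Economies of Scale

Suppose that the cost of operating a plant is a concave function of its output, and that the output is either zero or in $[\alpha,\beta]$. It is customary to replace the plant by several copies, each with a fixed charge and a linear cost. One then wants as few copies as possible.

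Magnanti and Stratila (2012) achieve accuracy $1+\varepsilon$ with $1+\lceil\log_{1+4\varepsilon+4\varepsilon^2}(\beta/\alpha)\rceil$ pieces, and leave open the right number as $\varepsilon\to0$. Rates of order $1/\sqrt\varepsilon$ are familiar from the approximation of convex curves (Rote 1992). The lemmas of §2 give the exact worst-case count.

**Proposition 4.2.** *Let $0<\alpha<\beta$, $\varepsilon>0$, and*
$$R=\Big\lceil\frac{\operatorname{arccosh}\sqrt{\beta/\alpha}}{\operatorname{arccosh}(1+2\varepsilon)}\Big\rceil .$$
*For every $G$ as in Lemma 2.1, there is a concave piecewise-linear function $\psi$ with at most $R$ pieces such that $G\le\psi\le(1+\varepsilon)G$ on $[\alpha,\beta]$. For some such $G$, no piecewise-linear function with fewer pieces, continuous or not, satisfies these inequalities.*

**Proof.** We have $\rho_r(\beta/\alpha)\le1+\varepsilon$ exactly when $r\ge R$. The first assertion thus follows from Lemma 2.1.

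For the second, assume $R\ge2$ and take $G$ from Lemma 2.2 with $r=R-1$. If $\psi$ has at most $r$ pieces, one piece contains two of the points $t_0,\dots,t_r$. It then contains $t_i$, $s_i$ and $t_{i+1}$ for some $i$. Applying (7) to that piece gives $1+\varepsilon\ge\rho_r(\beta/\alpha)$, a contradiction. □

If errors are allowed on both sides, rescaling $\psi$ shows that the same result holds with $(1+\varepsilon)^2$ in place of $1+\varepsilon$.

## 5. CONCLUSIONS

The representation of minsum and minmax by a common target is the zero-width case of a general bound. For nonnegative costs, $r$ targets reproduce every criterion of range $[\alpha,\beta]$ within $\rho_r(\beta/\alpha)$, and this is the exact worst case over instances and weights. With equal weights and the full range, it is sharp up to an additive term of at most two.

Adding the deviations preserves the minsum structure. For monotone symmetric norms and equal weights, it gives the asymptotically exact factor $\ln n/\ln\ln n$. For the additive model with a prescribed number $r\ge2$ of targets, we have only placed the best factor between $\rho_r$ and $\sigma_r$, and its exact value remains open.

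## REFERENCES

Carrizosa, E., D. Romero-Morales. 2001. Combining minsum and minmax: A goal programming approach. *Oper. Res.* **49** 169–174.

Chakrabarty, D., C. Swamy. 2019. Approximation algorithms for minimum norm and ordered optimization problems. *Proc. 51st ACM Sympos. Theory Comput.* 126–137.

Chen, K., J. Li, Y. Rabani, Y. Zhang. 2025. New results on a general class of minimum norm optimization problems. arXiv:2504.13489.

Halpern, J. 1978. Finding minimal center-median convex combination (cent-dian) of a graph. *Management Sci.* **24** 535–544.

Hardy, G. H., J. E. Littlewood, G. Pólya. 1934. *Inequalities*. Cambridge University Press, Cambridge, U.K.

Magnanti, T. L., D. Stratila. 2012. Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148.

Ogryczak, W., M. Milewski, A. Wierzbicki. 2006. On fair and efficient bandwidth allocation by the multiple target approach. *Proc. 2nd Conf. Next Generation Internet Design and Engineering*.

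Ogryczak, W., A. Tamir. 2003. Minimizing the sum of the $k$ largest functions in linear time. *Inform. Process. Lett.* **85** 117–122.

Ogryczak, W., M. Zawadzki. 2002. Conditional median: A parametric solution concept for location problems. *Ann. Oper. Res.* **110** 167–181.

Rockafellar, R. T., S. Uryasev. 2002. Conditional value-at-risk for general loss distributions. *J. Banking Finance* **26** 1443–1471.

Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* **48** 337–361.

Veldt, N., A. R. Benson, J. Kleinberg. 2021. Approximate decomposable submodular function minimization for cardinality-based components. arXiv:2110.14859.
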